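# A Rigidity Principle for Nonlinear Sparse Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Kleinberg, and Garg suggest that efficient sparse representations of the same information must be built from the same concepts. Their theorems compare linear decompositions of a single embedding. We prove a form of this principle that assumes no linearity. Suppose atomic features occur in independent groups of bounded size. Take any sparse code that can be computed from the atoms, and decoded back, by Lipschitz maps with small mean-square error. If the code has no redundant words, it is compositional: each atom has a fixed set of words, and the rare words active on an input are, up to a small error, the union of these sets. The code's sparsity need not match that of the atoms, and the error tolerance is independent of the dimension, the dictionary sizes, and the number of active atoms. It follows that two models with nonredundant sparse features share almost all of their rare features whenever each can be translated into the other. We also show that stably describing $K$ out of $M$ atoms with $k$ words takes a vocabulary of size $\Theta(M^{1/\lfloor k/K\rfloor})$.

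## 1 Introduction

Under the linear representation hypothesis, a language model represents an input $x$ as

$$f(x)=Az(x),$$

where $z(x)\in\mathbb R^M_+$ has about $K$ nonzero entries. Peng, Kleinberg, and Garg [1] show that the coordinates of $z$ are *atomic*. For rich enough data, a competing decomposition $f=Bu$ either coincides with this one or is inefficient. Approximate decompositions with the correct sparsity recover the most prevalent atoms.

They go on to propose a much broader "rigidity principle": any two efficient sparse systems for the same information should use the same concepts. Different models would then share a set of *platonic atoms*, a feature-level version of the hypothesis of Huh et al. [2]. This would explain why sparse autoencoders (SAEs) trained on different models find thousands of matching features.

Linear uniqueness theorems do not reach this principle. Two models are related, at best, by a nonlinear translation with some error [3], and nonlinear maps can scramble features. For example, a code can replace two atoms indexed by $i,i'\in\mathbb Z_n$ with two words indexed by $i$ and $i+i'$. The new code is as sparse and as informative as the old one, yet its second word says nothing about either atom alone.

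We show that two requirements together rule out every such scrambling. A code is *stable* if Lipschitz maps approximately translate between it and the atoms. It is *lean* if deleting words destroys a proportionate amount of information. Our main result, Theorem 1, says that in every stable and lean code there are fixed sets $W(i)$ such that

$$\{\text{active rare words}\}\ \approx\bigcup_{\text{active atoms } i}W(i).$$

We call $W(i)$ the *spelling* of atom $i$. The maps need not be smooth or close to isometries. The code's size and sparsity may differ from those of the atoms. The errors may be a constant fraction of $K$, however large $K$ is. Three further results follow from this theorem and its ideas.

- **Platonic atoms.** If two models have lean sparse features and can be stably translated into each other, their rare features match one-to-one (Theorem 2).
- **Codes at capacity.** For independent, equally prevalent atoms, a stable code can meet the information-theoretic limit only by spending the same whole number of words on almost every atom (Corollary 1).
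- **A staircase law.** The doubling of description length found in [1] is the first step of a staircase that constrains all stable codes, lean or not (Theorem 3).

## 2 Overview

**Fading atoms.** Activations are continuous, so an atom can shrink to zero and be replaced by another. A stable code has to follow this change gradually. In the scrambled code above, replacing $i$ forces the word $i+i'$ to give way while it holds the only record of $i'$. Some other word must carry that information during the handover, which creates redundancy. The proof develops this observation in three steps.

**Predictable words cannot fade.** Suppose a word is weakly active and can be predicted from the strongly active atoms. If we delete it, the decoder barely moves. We can still read off the strong atoms and use them to restore the word, so the word was redundant.

Now vary the magnitudes of the atoms while fixing their identities. A word that starts out active is predictable from those identities. It therefore cannot pass through small values, and it stays on. So the set of active words depends only on the set of active atoms.

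**No word has two owners.** Say that an atom owns a word if replacing the atom removes the word. When the atom is weak, the words it owns are weak too. All other atoms can therefore be decoded without those words. If a word has two owners, every atom can be decoded without it, and it is redundant.

**From owners to spellings.** Ownership could still depend on context. To exclude this, view each word as a Boolean function of the input. Having only one owner makes this function as insensitive to resampling as its variance allows. It must then have degree one, and a rare Boolean function of degree one is close to an OR.

**Avoiding dependence on $K$.** An error proportional to $K$ swamps any single atom, and inputs with only one strong atom are exponentially unlikely. The proof therefore never leaves the data distribution. It couples typical inputs that differ in a small constant fraction of their atoms. It measures decodability by entropy, on a scale where naming atoms is expensive and specifying their magnitudes is cheap.

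## 3 Theoretical Results

Throughout, an integer $L\ge2$ bounds every constant in the model. Unmarked norms are Euclidean, logarithms are natural, and $H$ is Shannon entropy.

**Definition 1.** An *$(L,K)$-source* on $M$ atoms is a finite sum $z=\sum_\beta y_\beta$ of independent random vectors in $\mathbb R^M_+$, called *phrases*, such that:

1. each support $S_\beta=\operatorname{supp}y_\beta$ has fewer than $L$ elements, and $\sum_\beta\mathbb E|S_\beta|\le K$;
2. given $S_\beta=s$, the nonzero entries of $y_\beta$ have a density on $(0,1)^s$ between $1/L$ and $L$;
3. any two phrases are identically distributed or draw on disjoint sets of atoms.

The law of each $S_\beta$ is arbitrary. A single phrase, with $L>K$, covers the distributions of [1]. One phrase per atom gives independent features with any prevalences. Many identically distributed phrases give long inputs made of short, correlated groups of atoms. In the last two cases, $K$ is unrelated to $L$.

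A *code* for $z$ is a random vector $u\in\mathbb R^m_+$, jointly distributed with $z$, with $\mathbb E\|u\|_0\le LK$ and $\mathbb E\|u\|_1\le LK$. Its coordinates are *words*. Write

$$S=\operatorname{supp}z,\quad T=\operatorname{supp}u,\quad p_i=\Pr(i\in S),\quad q_j=\Pr(j\in T),\quad \Lambda=\log\frac{M+m}{K}.$$

An atom or word is *$\kappa$-rare* if its prevalence is at most $e^{-\kappa\Lambda}$.

**Definition 2.** The code is *$(L,\epsilon)$-stable* if there are $L$-Lipschitz maps $\Phi:\mathbb R^M\to\mathbb R^m$ and $\Psi:\mathbb R^m\to\mathbb R^M$ with

$$\mathbb E\|u-\Phi(z)\|^2\le\epsilon K,\qquad \mathbb E\|z-\Psi(u)\|^2\le\epsilon K.$$

It is *$(L,\epsilon)$-lean* if every random subset $D\subseteq T$, possibly chosen with extra randomness, satisfies

$$H(S\mid T\setminus D)\ \ge\ \frac1L\,\mathbb E\sum_{j\in D}\log\frac1{q_j}-\epsilon K\Lambda. \tag{1}$$

A source is *lean* if (1) holds with $T=S$ and $q=p$.

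Leanness asks only that a constant fraction of a word's surprisal be needed. The next proposition gives three sufficient conditions. The first constrains only the width and sparsity of an autoencoder. The third allows strong correlations.

**Proposition 1.**

(a) A code with $k=\mathbb E|T|$ and $k\log(em/k)\le H(S)+\epsilon K\Lambda$ is $(L,\epsilon)$-lean.

(b) A source with independent coordinates is $(L,1/\Lambda)$-lean.

(c) Suppose the phrases use disjoint sets of atoms, each has exactly $b$ active atoms, and for some $c\in(0,1]$,
$$\Pr(S_\beta=s\mid s\setminus\{i\}\subseteq S_\beta)\le e^{-c\Lambda}$$
for every $\beta$, every possible support $s$, and every $i\in s$. Then the source is $(L,2/\Lambda)$-lean for $L\ge b/c$.

**The rigidity principle.** Given sets of words $W(i)$, write $W(S)=\bigcup_{i\in S}W(i)$.

**Theorem 1 (The Rigidity Principle).** *For every $L$ and $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $u$ be an $(L,\epsilon)$-stable, $(L,\epsilon)$-lean code for an $(L,K)$-source, with $\Lambda\ge1/\epsilon$. Let $\mathcal J$ be the set of $\eta$-rare words. Then there are deterministic sets $W(1),\dots,W(M)\subseteq\mathcal J$ such that*

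$$\mathbb E\,\big|(T\cap\mathcal J)\setminus W(S)\big|+\mathbb E\sum_{i\in S}\big|W(i)\setminus T\big|\ \le\ \eta K.$$

In SAE terms, apart from $\eta K$ activations per input, each rare latent is an OR of atoms. It does not require a conjunction of atoms or depend on their magnitudes. Nor does it fire on only part of an atom's occurrences, as in splitting or absorption. A spelling may have several words, and atoms may share words. Both happen when an atom is spelled by the digits of its index.

**Platonic atoms.** When the code is itself a source, Theorem 1 applies in both directions, and the spellings collapse to single words.

**Theorem 2 (Platonic Atoms).** *For every $L$ and $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $z\in\mathbb R_+^M$ and $z'\in\mathbb R_+^m$ be $(L,\epsilon)$-lean $(L,K)$-sources. Suppose $z'$ is an $(L,\epsilon)$-stable code for $z$, and $\Lambda\ge1/\epsilon$. Then there is a one-to-one matching between their atoms such that:*

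1. *every matched pair $(i,j)$ has $\operatorname{F1}(\mathbf 1\{z_i>0\},\mathbf 1\{z'_j>0\})\ge1-\eta$;*
2. *on each side, the unmatched $\eta$-rare atoms have total prevalence at most $\eta K$.*

To apply this, let two models have representations $f=A(z)$ and $f'=A'(z')$. Suppose $A$ and $A'$ distort distances between possible feature vectors by at most a constant factor. For linear maps, a two-sided restricted isometry property gives this. Suppose also that each of $f,f'$ is predicted from the other by a Lipschitz map, with mean-square error small relative to $K$.

Kirszbraun's theorem [4] says that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extending $A$, $A'$ and their inverses, and composing, shows that $z'$ is stable for $z$. For sources with independent features, leanness is automatic, so *translatability alone forces shared rare atoms*.

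**Codes at capacity.** By Proposition 1(a), Theorem 1 applies to any stable autoencoder operating near the information-theoretic limit.

**Corollary 1.** *For every $L$ and $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Consider an $(L,K)$-source with one phrase per atom and $p_i=K/M\le\epsilon$ for all $i$. Let $u$ be an $(L,\epsilon)$-stable code with $k=\mathbb E|T|\ge K/L$ and*

$$k\log(em/k)\le(1+\epsilon)K\log(M/K).$$

*Then $k/K$ is within $\eta$ of a positive integer $r$. Moreover, $\mathbb E|T\triangle W(S)|\le\eta K$ for a spelling $W$ in which all but $\eta M$ atoms have exactly $r$ words.*

**The staircase law.** Theorem 1 of [1] says that a smaller exact linear dictionary needs description length at least $2K$. For nonlinear codes, counting suggests the smooth trade-off $m\approx M^{K/k}$. In fact the steps persist.

**Theorem 3 (The Staircase Law).** *Fix integers $1\le K\le k<L$. Let $z$ be supported on a uniformly random $K$-subset of $[M]$, with independent uniform entries in $(0,1)$. For every sufficiently small fixed $\epsilon>0$, the least size $m$ of an $(L,\epsilon)$-stable code with at most $k$ active words is*

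$$\Theta\big(M^{1/\lfloor k/K\rfloor}\big)\qquad\text{as }M\to\infty.$$

## 4 Discussion and Further Results

**The roles of the hypotheses.** Consider two phrases, each with one atom drawn uniformly from its own copy of $\mathbb Z_n$. Call the atoms $i,i'$, and give them independent uniform magnitudes $w,w'$.

*Stability is needed.* Use the word $i$ with value $w$ and, from a separate alphabet, the word $i+i'$ with value $w'$. This code is lean and has no spelling. It would be stable if magnitudes were bounded away from zero, so the presence of weak activations is needed too.

*Leanness is needed.* Use words $i$, $i'$, and $i+i'$ from three alphabets, with values $(w-w'/2)_+$, $(w'-w/2)_+$, and $\min(w,w')$. This map is continuous, piecewise linear, and injective. Up to relabeling, any two inputs lie in one of finitely many polyhedra, so the map is bi-Lipschitz uniformly in $n$. It has no spelling.

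*Rarity is needed.* Appending to $z$ a single word with value $(w-w')_+$ preserves stability and, for large $n$, leanness. Whether this word is active is not a function of $S$.

**Linear identifiability.** Uniqueness and stability of sparse linear decompositions are studied in [5, 6] and, for SAEs, in [1, 7]. The recovery principle of [1] assumes the exact sparsity, and its constants depend on $K$. In return it recovers directions and gives a guarantee for each sufficiently prevalent atom. Our guarantees are aggregate and do not imply it.

**Nonlinear identifiability.** Independence alone does not identify nonlinear factors [8]. The closest positive results we know are the following.

- Xu et al. [9] identify sparse latents under exact linear mixing, or piecewise linear mixing with Gaussian latents. They show by example that sparsity does not identify magnitudes in general.
- Barin-Pacela et al. [10] identify quantized factors under exact diffeomorphisms, using discontinuities of the density. Like them, we recover a discrete part of the latent structure.
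- Nelson et al. [11] prove approximate identifiability, with an error governed by the decoder's distance from an isometry.

Theorem 1 allows any bounded distortion, approximate nonsmooth maps, and codes of a different size and sparsity.

**Origins of the ideas.** That branching forces a map to respect a product structure is familiar from the rigidity of products of trees and buildings [12]. Leanness is a weak form of Barlow's redundancy reduction [13], and description length was proposed as a criterion for SAEs in [14]. Lemma 5 uses a variant of the Friedgut–Kalai–Naor theorem [15], whose sparse form appears in [16]. We prove the variant we need.

**Limitations.** We do not compute $\epsilon$, and our entropy estimates improve only logarithmically in $M/K$. The results are therefore not numerical guarantees for current models. They are informative when rare features carry a substantial share of activations, as under power laws with exponent at most one. Codes with many rare parent words that are determined by their children are not lean. Handling such hierarchies, and models that share only part of their information, remains open.

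## References

[1] K. Peng, J. Kleinberg, N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

[2] M. Huh, B. Cheung, T. Wang, P. Isola. The platonic representation hypothesis. arXiv:2405.07987, 2024.

[3] R. Jha, C. Zhang, V. Shmatikov, J. Morris. Harnessing the universal geometry of embeddings. *NeurIPS*, 2025.

[4] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.

[5] M. Aharon, M. Elad, A. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.* 416, 2006.

[6] C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.* 67, 2019.

[7] W. Nelson, T. Karaletsos, F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.

[8] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.

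[9] D. Xu, D. Yao, S. Lachapelle, P. Taslakian, J. von Kügelgen, F. Locatello, S. Magliacane. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

[10] V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. *CLeaR*, 2024.

[11] W. Nelson, M. Fumero, T. Karaletsos, F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

[12] B. Kleiner, B. Leeb. Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings. *Publ. Math. IHÉS* 86, 1997.

[13] H. Barlow. Possible principles underlying the transformations of sensory messages. In *Sensory Communication*, 1961.

[14] K. Ayonrinde, M. Pearce, L. Sharkey. Interpretability as compression: reconsidering SAE explanations of neural activations with MDL-SAEs. arXiv:2410.11179, 2024.

[15] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29, 2002.

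[16] Y. Filmus. Friedgut–Kalai–Naor theorem for slices of the Boolean cube. *Chicago J. Theoret. Comput. Sci.*, 2016.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Proof of Theorem 1 (the Rigidity Principle)

It suffices to take a sequence of instances with $L$ fixed, $\epsilon\to0$, and $\Lambda\to\infty$, and to find spellings with error $o(K)$. Asymptotic notation refers to this sequence. Auxiliary parameters are held fixed and sent to their limits afterwards. Fix any $\kappa\in(0,1)$, and let $\mathcal J$ be the set of $\kappa$-rare words. Constants $C$ depend only on $L$ and $\kappa$.

A *sample* is a copy of the phrases, together with a code $u$ drawn from its conditional law given $z$. Write $\mathbf S=(S_\beta)_\beta$. Any two samples, however coupled, satisfy

$$\mathbb E\|u-u'\|^2\le3L^2\,\mathbb E\|z-z'\|^2+o(K). \tag{2}$$

If the pairs $(y_\beta,y'_\beta)$ are independent across $\beta$, their differences are independent and centered, so

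$$\mathbb E\|z-z'\|^2=\sum_\beta\mathbb E\|y_\beta-y'_\beta\|^2. \tag{3}$$

We use three entropy bounds.

- **(E1)** If $X\subseteq Y$ are random sets, then $H(X\mid Y)\le\mathbb E|Y|$.
- **(E2)** A random subset $X$ of a fixed $n$-element set has $H(X)\le\lambda\mathbb E|X|+ne^{-\lambda}$ for all $\lambda\ge0$. In particular, $H(X)\le\Lambda\mathbb E|X|+K$ for sets of atoms or words.
- **(E3)** If $v$ is supported in $Y$ and has entries in $\rho\mathbb Z_{\ge0}$, then $H(v\mid Y)\le\mathbb E|Y|+\mathbb E\|v\|_1/\rho$.

These follow, respectively, from using one bit per element, from Gibbs' inequality against the law proportional to $e^{-\lambda|X|}$, and from unary coding.

### A.1 Predictable words cannot fade

**Lemma 1.** *Fix $\alpha\in(0,1)$. For any sample, any random $D\subseteq T$, and any random $R\subseteq\{i:z_i\ge\alpha\}$,*

$$H(R\mid T\setminus D)\le8L^2\alpha^{-2}\Lambda\,\mathbb E\|u_D\|^2+o(K\Lambda).$$

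*Proof.* Let $v$ be $u_{T\setminus D}$ rounded down to multiples of $\rho$. By (E3), $H(v\mid T\setminus D)=O(K)$. Stability gives

$$\mathbb E\|z-\Psi(v)\|^2\le2\epsilon K+2L^2\big(\mathbb E\|u_D\|^2+\rho^2LK\big).$$

Let $\hat R=\{i:\Psi_i(v)\ge\alpha/2\}$. Each element of $R\setminus\hat R$ or $\hat R\setminus S$ contributes at least $\alpha^2/4$ to the squared error. By (E1) and (E2),

$$H(R\mid\hat R)\le\mathbb E|\hat R|+\Lambda\,\mathbb E|R\setminus\hat R|+K\le2K+4\alpha^{-2}\Lambda\,\mathbb E\|z-\Psi(v)\|^2.$$

Combine the bounds and let $\rho\to0$. ∎

In expectation, at most $L\alpha K$ active atoms have magnitude below $\alpha$. Lemma 1 and (E2) therefore give

$$H(S\mid T\setminus D)\le\Lambda\big(L\alpha K+8L^2\alpha^{-2}\mathbb E\|u_D\|^2\big)+o(K\Lambda). \tag{4}$$

Taking $D=\varnothing$ and $\alpha\to0$, we obtain

$$H(S\mid T)=o(K\Lambda). \tag{5}$$

So far we have used only stability. Leanness gives, for every random $D\subseteq T\cap\mathcal J$,

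$$\frac\kappa L\,\Lambda\,\mathbb E|D|\le H(S\mid T\setminus D)+o(K\Lambda). \tag{6}$$

Combining (4) and (6) with $\alpha=\sigma^{2/3}$ shows that few rare words are weak:

$$\mathbb E\,|\{j\in\mathcal J:0<u_j\le\sigma\}|\le C\sigma^{2/3}K+o(K). \tag{7}$$

For predictable words, a stronger bound holds at a fixed threshold.

**Lemma 2.** *For every $\alpha\in(0,1)$ there is $\tau>0$ with the following property. Let $R\subseteq\{i:z_i\ge\alpha\}$ and $J\subseteq\mathcal J$ be random sets with $\mathbb E|J|=O(K)$ and $H(J\mid R)=o(K\Lambda)$. Then $D=\{j\in J:0<u_j\le\tau\}$ has $\mathbb E|D|=o(K)$.*

*Proof.* By Lemma 1, (E1), and (5),

$$\begin{aligned}H(S\mid T\setminus D)&\le H(R\mid T\setminus D)+H(J\mid R)+H(D\mid J)+H(S\mid T)\\&\le8L^2\alpha^{-2}\tau^2\Lambda\,\mathbb E|D|+o(K\Lambda).\end{aligned}$$

Choose $\tau$ with $8L^2\alpha^{-2}\tau^2=\kappa/(2L)$, and compare with (6). ∎

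### A.2 Magnitudes do not affect the active words

**Lemma 3.** *Any two samples with the same $\mathbf S$ satisfy*

$$\mathbb E|(T\setminus T')\cap\mathcal J|=o(K)\qquad\text{and}\qquad H(T\setminus T')=o(K\Lambda).$$

*Proof.* We first construct a path of samples, which we call a *round*. A phrase whose magnitudes $w$ have conditional density $h$ is *released* with probability $1/(Lh(w))$, independently across phrases. Given release, its magnitudes are independent and uniform. Write each as $F(g)$, where $F$ is the standard normal distribution function, and move it along

$$F(g\cos t+g'\sin t),\qquad0\le t\le\pi/2,$$

with $g'$ a fresh standard normal. Unreleased phrases stay fixed. At every time the phrases have their original joint law, and (3) gives

$$\mathbb E\|z^t-z^{t'}\|^2\le(t-t')^2K.$$

At each time we use, draw a code $u^t$ given $z^t$, with support $T^t$.

*A predictable list contains most initial words.* Let $R=\{i:z^t_i\ge\alpha\text{ for all }t\}$. Given $\mathbf S$, a nonzero entry of a phrase falls below $\alpha$ at some time with probability at most

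$$\omega=L\alpha+\Pr\Big(F\big(-\sqrt{g^2+g'^2}\big)<\alpha\Big),$$

and $\omega\to0$ as $\alpha\to0$. If atom $i$ lies in $n_i\ge1$ phrases, then $z^0_i\le n_i$, and $i\notin R$ has conditional probability at most $\omega^{n_i}$. Also $n_i^2\omega^{n_i}\le n_i\omega$ when $\omega\le1/2$. So if $\bar z$ is $z^0_R$ rounded down to multiples of $\alpha$, then

$$\mathbb E\|z^0-\bar z\|^2\le(\omega+\alpha^2)K,\qquad\mathbb E\|u^0-\Phi(\bar z)\|^2\le C(\omega+\alpha^2)K+o(K).$$

Set $J=\{j\in\mathcal J:\Phi_j(\bar z)>\sigma/2\}$. The second bound gives $\mathbb E|J|=O(K)$, and (E3) gives $H(J\mid R)=O(K)$. By (7),

$$\mathbb E|(T^0\cap\mathcal J)\setminus J|\le C\sigma^{2/3}K+C\sigma^{-2}(\omega+\alpha^2)K+o(K).$$

*Words on the list stay active.* Take $\tau$ from Lemma 2, and divide the round into $n$ equal steps. A word of $J$ in $T^0\setminus T^{\pi/2}$ drops from a positive value to zero in some step. Lemma 2 applies at every time with the same $R$ and $J$. So in each step, an expected $o(K)$ of these words drop from a value at most $\tau$. By (2), an expected number at most $CK/(n\tau)^2+o(K)$ drop from a larger value. Summing over steps,

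$$\mathbb E|(T^0\setminus T^{\pi/2})\cap J|\le\frac{CK}{n\tau^2}+o(K).$$

Let $n\to\infty$, then $\alpha\to0$, then $\sigma\to0$. This shows that one round loses $o(K)$ rare words in expectation. The same then holds for any fixed number $r$ of rounds.

*Repeated rounds mix.* For each phrase, a round preserves $h$. From any starting point, its transition law dominates $L^{-2}$ times the uniform law. Two copies can therefore be coupled to meet with probability at least $L^{-2}$ per round, so after $r$ rounds the law is within $(1-L^{-2})^r$ of $h$ in total variation.

Phrase by phrase, couple the endpoint to a sample $(z',u')$ that is independent of the initial sample given $\mathbf S$. By (3), the mean-square distance from the endpoint to $z'$ is at most $(1-L^{-2})^rK$. By (2) and (7),

$$\mathbb E|(T^0\setminus T')\cap\mathcal J|\le C\sigma^{2/3}K+C\sigma^{-2}(1-L^{-2})^rK+o(K).$$

Letting $r\to\infty$ and then $\sigma\to0$ proves the first claim for conditionally independent samples. For an arbitrary pair, compare both with a third sample that is independent of the pair given $\mathbf S$.

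Finally, at most $LKe^{\kappa\Lambda}$ words lie outside $\mathcal J$. Applying (E2) separately inside and outside $\mathcal J$ gives $H(T\setminus T')\le L\kappa K\Lambda+o(K\Lambda)$. The first claim holds for every $\kappa$, so the second follows. ∎

Define

$$T^*(\mathbf S)=\{j\in\mathcal J:\Pr(j\in T\mid\mathbf S)>1/2\}.$$

Since $\min(a,1-a)\le2a(1-a)$ on $[0,1]$, Lemma 3 gives

$$\mathbb E\,|T^*(\mathbf S)\,\triangle\,(T\cap\mathcal J)|=o(K). \tag{8}$$

Write $\chi_j=\mathbf 1\{j\in T^*(\mathbf S)\}$ and $\mu_j=\mathbb E\chi_j\le2q_j$. Then $\sum_j\mu_j\le2LK$ and $\max_j\mu_j=o(1)$.

### A.3 No word has two owners

Pad each $S_\beta$ with blanks to length $L$, so that there is at least one blank. Let $I_\beta$ be the symbol in a uniformly random position.

A *move of rate $\theta$* flags each phrase independently with probability $\theta$ and redraws the supports of the flagged phrases, producing $\mathbf S'$. There are two kinds of move.

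- A *full* move redraws from the law of $S_\beta$.
- A *partial* move keeps $I_\beta$ and redraws from the law of $S_\beta$ given $I_\beta$.

The *retained set* $R\subseteq S$ consists of the atoms in unflagged phrases and the kept atoms. Let $\mathrm{Lost}=T^*(\mathbf S)\setminus T^*(\mathbf S')$. Let $\mathcal M$ denote the data of the move: $\mathbf S$, $\mathbf S'$, the flags, and any kept symbols.

**Lemma 4.** *There is a function $\gamma$, with $\gamma(\theta)\to0$ as $\theta\to0$, such that the following holds for all small $\theta$. Each move of rate $\theta$ has a subset $G\subseteq\mathrm{Lost}$, determined by $\mathcal M$, with these properties.*

1. *$\mathbb E|\mathrm{Lost}\setminus G|\le\gamma(\theta)\theta K+o(K)$.*
2. *Suppose at most $L$ such moves, indexed by $a$ and arbitrarily coupled, start from the same $\mathbf S$, and their retained sets cover $S$. Then $\mathbb E|\bigcap_aG^a|\le C\theta^3K+o(K)$.*

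*Proof.* Set

$$\nu=(2L\theta)^{1/L},\qquad n=\lceil12L\log(1/\theta)\rceil,\qquad\tau^2=\frac{\kappa}{66L^4n}.$$

We attach magnitudes to a move so that only weak atoms change. In a flagged phrase, a kept atom receives a uniform value in $(0,1)$, the same before and after the move. All other atoms of $S_\beta$ and $S'_\beta$ receive independent uniform values in $(0,\nu)$.

Given the flag and the support, the resulting density $\tilde h$ is the same before and after the move, and $\tilde h\le\nu^{-L}$. In an unflagged phrase, use the same magnitudes before and after, drawn from the density

$$\frac{h-\theta\tilde h}{1-\theta}\ge\frac1{2L}.$$

Averaging over the flag restores $h$. After drawing codes, we thus have two samples $(z,u)$ and $(z',u')$. By (3), $\mathbb E\|z-z'\|^2\le2\theta\nu^2K$. Moreover,

$$\Pr(z_i\ge1/2\mid\mathcal M)\ge\frac1{4L}\qquad\text{for every }i\in R. \tag{9}$$

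Define $G=\{j\in\mathrm{Lost}:\Pr(u_j>\tau\mid\mathcal M)\le\tau^2\}$. By (8), all but an expected $o(K)$ lost words have $u'_j=0$. So (2) gives

$$\tau^2\,\mathbb E|\mathrm{Lost}\setminus G|\le\mathbb E|\{j\in\mathrm{Lost}:u_j>\tau\}|\le6L^2\tau^{-2}\theta\nu^2K+o(K).$$

This proves part 1 with $\gamma(\theta)=6L^2\nu^2\tau^{-4}$, which is at most $C\theta^{2/L}\log^2(1/\theta)$.

For part 2, take a sample with supports $\mathbf S$ and active words $T$, and put $D=T\cap\bigcap_aG^a$. Fix one of the moves. Given its data $\mathcal M$, draw $n$ copies $(z^l,u^l)$ of the sample $(z,u)$ constructed above, independently of each other and of everything else. Set

$$R^l=\{i\in R:z^l_i\ge1/2\},\quad D^l=\{j\in D:0<u^l_j\le\tau\},\quad X^l=\{j\in D:u^l_j>\tau\}.$$

Since $D\subseteq G$, we have $\mathbb E|X^l|\le\tau^2\mathbb E|D|$. Also,

$$T^l\setminus D^l\subseteq(T\setminus D)\cup(T^l\setminus T)\cup X^l.$$

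Lemma 3, (E1), and (E2) therefore give

$$H(T^l\setminus D^l\mid T\setminus D)\le\tau^2\Lambda\,\mathbb E|D|+o(K\Lambda).$$

Lemma 1 gives

$$H(R^l\mid T^l\setminus D^l)\le32L^2\tau^2\Lambda\,\mathbb E|D|+o(K\Lambda).$$

By (9), $\mathbb E|R\setminus\bigcup_lR^l|\le e^{-n/(4L)}K\le\theta^3K$. Together with (E2), these bounds yield

$$H(R\mid T\setminus D)\le\Lambda\big(33L^2n\tau^2\,\mathbb E|D|+\theta^3K\big)+o(K\Lambda).$$

Sum over the moves. Their retained sets cover $S$, so

$$H(S\mid T\setminus D)\le\frac{\kappa}{2L}\Lambda\,\mathbb E|D|+L\theta^3K\Lambda+o(K\Lambda).$$

Now (6) gives $\mathbb E|D|\le C\theta^3K+o(K)$. Since $\bigcap_aG^a\subseteq T^*(\mathbf S)$, (8) completes the proof. ∎

### A.4 Each word is an OR over phrases

Define

$$\ell_{j\beta}(S_\beta)=\mathbb E[\chi_j\mid S_\beta]-\mu_j,\qquad V_\beta(s)=\{j:\ell_{j\beta}(s)\ge1/2\},\qquad N_j=\sum_\beta\mathbf 1\{j\in V_\beta(S_\beta)\}.$$

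**Lemma 5.** *We have $\mathbb EN_j\le4\mu_j$ for every $j$, and $\sum_j\mathbb E|\chi_j-N_j|=o(K)$.*

*Proof.* Take $1/\theta$ to be a large integer. Assign each phrase independently and uniformly to one of $1/\theta$ classes. For each class $a$, perform the full move that flags that class. Any two of these moves have retained sets covering $S$. We have

$$\sum_a|G^a|\le|T^*(\mathbf S)|+\sum_{a<a'}|G^a\cap G^{a'}|,$$

so Lemma 4 shows that a full move satisfies

$$\theta^{-1}\mathbb E|\mathrm{Lost}|\le\sum_j\mu_j+(C\theta+\gamma(\theta))K+o(K). \tag{10}$$

We use the Efron–Stein decomposition [17, Chapter 8]. A function $\chi$ of independent variables is an orthogonal sum $\sum_{d\ge0}\chi^{=d}$. Here $\chi^{=0}=\mathbb E\chi$, and $\chi^{=1}$ is the sum of the centered one-variable conditional expectations. When each variable is resampled with probability $\theta$,

$$\mathbb E[\chi(\mathbf S)\chi(\mathbf S')]=\sum_d(1-\theta)^d\,\mathbb E(\chi^{=d})^2.$$

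Writing $b_j=\sum_{d\ge2}\mathbb E(\chi_j^{=d})^2$, we get

$$\theta^{-1}\mathbb E|\mathrm{Lost}|\ge\sum_j\big(\mu_j-\mu_j^2+(1-\theta)b_j\big).$$

Compare with (10), use $\sum_j\mu_j^2=o(K)$, and let $\theta\to0$. With $\Delta_j=\mu_j^2+b_j$, this gives $\sum_j\Delta_j=o(K)$.

Now fix $j$ with $\mu_j>0$, and drop it from the notation. We may assume $\mu\le1/4$. The function $\ell=\sum_\beta\ell_\beta=\chi^{=1}$ satisfies

$$\mathbb E\chi\ell=\sum_\beta\mathbb E\ell_\beta^2=\mu-\Delta,\qquad\mathbb E(\chi-\ell)^2=\Delta.$$

Markov's inequality gives $\mathbb EN\le4\mu$. Jensen's inequality on the event $\chi=1$, followed by independence, gives

$$\mu-4\Delta\le\mu(1-\Delta/\mu)^4\le\mathbb E\ell^4\le\sum_\beta\mathbb E\ell_\beta^4+3\mu^2.$$

Hence $\sum_\beta\mathbb E[\ell_\beta^2(1-\ell_\beta^2)]\le7\Delta$. Each $\ell_\beta$ lies in $[-1/4,1]$, and on this interval

$$(x-\mathbf 1\{x\ge1/2\})^2\le4x^2(1-x^2).$$

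Since $N-\ell$ is a sum of independent terms with total mean $\mathbb EN$,

$$\mathbb E(N-\ell)^2\le28\Delta+16\mu^2\le44\Delta.$$

As $\chi-N$ is an integer, $\mathbb E|\chi-N|\le\mathbb E(\chi-N)^2\le90\Delta$. Sum over $j$. ∎

### A.5 Finishing the proof

It remains to assign the words of a phrase to its individual atoms. For a symbol $x$, let

$$\pi_{j\beta}(x)=\Pr(j\in V_\beta(S_\beta)\mid I_\beta=x).$$

For an atom $i$, this equals $\Pr(j\in V_\beta(S_\beta)\mid i\in S_\beta)$. For the blank, it is at most $4L\mu_j$, which is eventually below $1/2$.

List each padded support in uniformly random order as $I_{\beta,1},\dots,I_{\beta,L}$. Perform $L$ partial moves of rate $\theta$ with the same flags. Move $a$ keeps $I_{\beta,a}$ and redraws independently, producing $\mathbf S^a$. The retained sets cover $S$, so Lemma 4 gives

$$\mathbb E\Big|\bigcap_a\mathrm{Lost}^a\Big|\le\big(L\gamma(\theta)+C\theta^2\big)\theta K+o(K). \tag{11}$$

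Let $B_{j\beta}$ be the event that $\beta$ is flagged, $j\in V_\beta(S_\beta)$, and $j\notin V_\beta(S^a_\beta)$ for every $a$. Then $\sum_{j,\beta}\Pr(B_{j\beta})=\theta Q$, where

$$Q=\sum_\beta\mathbb E\sum_{j\in V_\beta(S_\beta)}\ \prod_{a=1}^L\big(1-\pi_{j\beta}(I_{\beta,a})\big).$$

Let $B'_{j\beta}$ require, in addition, that no other phrase contributes to $N_j$ in any of $\mathbf S,\mathbf S^1,\dots,\mathbf S^L$. Independence across phrases gives, eventually,

$$\Pr(B'_{j\beta})\ge\big(1-4(L+1)\mu_j\big)\Pr(B_{j\beta})\ge\tfrac12\Pr(B_{j\beta}).$$

For fixed $j$, the events $B'_{j\beta}$ are disjoint. On each of them, $N_j(\mathbf S)=1$ and every $N_j(\mathbf S^a)=0$. So $j\in\bigcap_a\mathrm{Lost}^a$, unless $\chi_j\ne N_j$ in one of the $L+1$ configurations. Lemma 5 and (11) give

$$\tfrac12\theta Q\le\big(L\gamma(\theta)+C\theta^2\big)\theta K+o(K).$$

Since $Q$ does not depend on $\theta$, we conclude that $Q=o(K)$.

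Fix $\delta\in(0,1/2)$. For each atom $i$, choose a phrase $\beta$ in which it can occur, and define

$$W(i)=\{j:\pi_{j\beta}(i)\ge1-\delta\}.$$

Atoms that never occur receive the empty spelling. The choice of $\beta$ does not matter. Two phrases that can both contain $i$ are identically distributed, and exchanging them changes neither $z$ nor the conditional law of $u$.

If $j\in V_\beta(S_\beta)\setminus W(S)$, every factor in the corresponding product in $Q$ is at least $\delta$. Thus

$$\mathbb E\sum_\beta|V_\beta(S_\beta)\setminus W(S)|\le\delta^{-L}Q=o(K).$$

With Lemma 5 and (8), this gives $\mathbb E|(T\cap\mathcal J)\setminus W(S)|=o(K)$.

In the other direction, the definition of $W$ gives

$$\mathbb E\sum_\beta\sum_{i\in S_\beta}|W(i)\setminus V_\beta(S_\beta)|\le2\delta\,\mathbb E\sum_\beta|S_\beta|\,|V_\beta(S_\beta)|\le C\delta K. \tag{12}$$

Lemma 5 and (8) also give $\mathbb E\sum_\beta|V_\beta(S_\beta)\setminus T|=o(K)$. Hence

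$$\mathbb E\sum_{i\in S}|W(i)\setminus T|\le C\delta K+o(K).$$

Let $\delta\to0$ slowly along the sequence, and take $\kappa=\eta$. This proves Theorem 1. ∎

## B Proof of Theorem 2 (Platonic Atoms)

Again take a sequence with $\epsilon\to0$. Write $T=\operatorname{supp}z'$. Stability is symmetric in the two sources, so (5) gives $H(T\mid S)=o(K\Lambda)$. For every $D\subseteq T$,

$$H(S\mid T\setminus D)\ge H(T\mid T\setminus D)-o(K\Lambda).$$

Thus $z'$ is an $(L,o(1))$-lean code for $z$, and vice versa. Apply Theorem 1 in both directions, with its parameter tending to zero slowly. We obtain spellings $W(i)$ and $W'(j)$ with error $o(K)$. For every fixed $\kappa$, they account for all but $o(K)$ of the $\kappa$-rare activations.

Let $\delta=\min(\eta,1/8)$. Remove $j$ from $W(i)$ whenever $\Pr(j\in T\mid i\in S)<1-\delta$, and prune $W'$ in the same way. The sum of $p_i$ over the pairs removed from $W$ is at most $\delta^{-1}\mathbb E\sum_{i\in S}|W(i)\setminus T|$, so the errors remain $o(K)$. After pruning, $i\in W'(j)$ implies $q_j\le2p_i$.

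Call $i$ and $j$ *partners* if $j\in W(i)$ and $i\in W'(j)$. Partners have precision and recall at least $1-\delta$, and hence F1 score at least $1-\eta$.

**Most rare atoms have a partner.** Fix $\kappa$. Let $X$ be the set of $(\kappa/2)$-rare elements of $T\setminus W(S)$, so $\mathbb E|X|=o(K)$. Call a $\kappa$-rare atom $i\in S$ *superfluous* if $i\in W'(j)$ for some

$$j\in X\cup\big(T\cap W(S\setminus\{i\})\big).$$

For each superfluous atom choose such a $j$. If $j\notin X$, also choose a witness $i'\in S\setminus\{i\}$ with $j\in W(i')$.

Toss a fair coin for each atom. Let $D$ contain the superfluous atoms that show heads and whose witness, if any, shows tails. In expectation, $D$ contains at least a quarter of the superfluous atoms. No element of $D$ has its witness in $D$, so

$$D\subseteq W'(Y),\qquad\text{where }Y=X\cup\big(T\cap W(S\setminus D)\big)\subseteq T.$$

By (E1) and (E2),

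$$H(S\mid S\setminus D)\le H(X)+\mathbb E|W(S)|+\mathbb E|W'(T)|=o(K\Lambda).$$

Leanness of $z$ now shows that the expected number of superfluous atoms is $o(K)$.

So all but an expected $o(K)$ active $\kappa$-rare atoms $i$ are not superfluous and lie in $W'(j)$ for some $j\in T$. Such a $j$ is $(\kappa/2)$-rare and lies in neither $X$ nor $W(S\setminus\{i\})$. Therefore $j\in W(i)$, and $j$ is a partner of $i$.

**Most partnerships are exclusive.** Call $i$ *crowded* if it has a partner $j$ that has another partner $i'$. All three are then active together with probability at least

$$(1-2\delta)q_j\ge(1-2\delta)(1-\delta)p_i\ge p_i/2.$$

On this event, a $\kappa$-rare $i$ is superfluous. So crowded $\kappa$-rare atoms have total prevalence $o(K)$. This holds on both sides and for every $\kappa$.

Suppose a $\kappa$-rare atom $i$ is not crowded but has two partners. Each such partner $j$ is crowded and $(\kappa/2)$-rare, has $i$ as its only partner, and satisfies $p_i\le2q_j$. These atoms therefore also have total prevalence $o(K)$.

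Match the pairs that are each other's only partner, and take $\kappa=\eta$. ∎

## C Proofs of Proposition 1, Corollary 1, and Theorem 3

**Proof of Proposition 1.** Let $U=T\setminus D$. Gibbs' inequality against the law proportional to $\prod_{j\in U}q_j$ gives $H(U)\le\mathbb E\sum_{j\in U}\log(1/q_j)+\sum_jq_j$. Hence

$$H(S\mid U)\ge H(S)-H(U)\ge\mathbb E\sum_{j\in D}\log\frac1{q_j}+H(S)-\sum_jq_j\log\frac e{q_j}.$$

By concavity, the last sum is at most $k\log(em/k)$. This proves (a). For (b), take $T=S$ and use $H(S)\ge\sum_ip_i\log(1/p_i)$.

For (c), let $U=S\setminus D$. Let $P_0$ be the joint law in which $U$ is instead a uniformly random subset of $S$. Since $|S|$ is constant, $P_0(s\mid u)=\Pr(S=s\mid u\subseteq S)$ for sets $u\subseteq s$. This probability factors over phrases, and $D$ meets at least $|D|/b$ of them. So $P_0(S\mid U)\le e^{-c\Lambda|D|/b}$.

The actual law of $(S,U)$ has relative entropy at most $K\log2$ with respect to $P_0$. The chain rule for relative entropy gives

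$$H(S\mid U)\ge\mathbb E\log\frac1{P_0(S\mid U)}-K\ge\frac cb\,\Lambda\,\mathbb E|D|-K.$$

Finally, $\log x\le\Lambda+xe^{-\Lambda}$ implies $\mathbb E\sum_{i\in D}\log(1/p_i)\le\Lambda\mathbb E|D|+K$. ∎

**Proof of Corollary 1.** Take a sequence with $\epsilon\to0$. Put $\lambda=\log(m/k)$ and $\lambda_0=\log(M/K)$. The hypotheses give $\Lambda=\Theta(\lambda_0)$, and the code is lean by Proposition 1(a). By (5) and (E2),

$$K\lambda_0\le H(S)\le H(T)+o(K\Lambda)\le k\lambda+o(K\Lambda).$$

So $k\lambda=(1+o(1))K\lambda_0$ and $\lambda=\Theta(\Lambda)$.

Fix $\kappa>0$ with $\kappa\Lambda\le\lambda/2$ eventually. If the words that are not $\kappa$-rare have total prevalence $k'$, then (E2) gives $H(T)\le(k-k'/2)\lambda+O(K)$. Thus $k'=o(K)$. The spelling from Appendix A therefore satisfies $\mathbb E|T\triangle W(S)|=o(K)$, and so $H(S\mid W(S))=o(K\Lambda)$.

For any set $I$ of atoms, independence and (E2) give

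$$\frac KM|I|\lambda_0\le H(S\cap I\mid S\setminus I)\le H(W(S\cap I))+o(K\Lambda)\le\lambda\frac KM\sum_{i\in I}|W(i)|+o(K\Lambda).$$

Taking $I=\{i:|W(i)|<k/K\}$ yields $\sum_i(k/K-|W(i)|)_+=o(M)$.

Each phrase has at most one atom, so (12), Lemma 5, and (8) give $\frac KM\sum_i|W(i)|\le k+o(K)$. Therefore

$$\sum_i\Big||W(i)|-\frac kK\Big|=o(M).$$

Since each $|W(i)|$ is an integer and $k/K\ge1/L$, the corollary follows. ∎

**Proof of Theorem 3.** Let $r=\lfloor k/K\rfloor$.

*Lower bound.* If the bound fails, there is a sequence of codes with $\epsilon\to0$ and $m^r=o(M)$. By adding unused words, assume $m\ge K(r+1)$.

Consider the distance from $\Phi(x)$ to the $k$-sparse vectors, and the error $\|\Psi(\Phi(x))-x\|$. Both are uniformly Lipschitz in $x$ and have mean square $o(1)$ at $x=z$. Since $K$ is fixed, with probability $1-o(1)$ both are $o(1)$ uniformly on $[0,1]^S$. Call such $S$ *good*.

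List $S$ in random order as $i_1,\dots,i_K$. Set

$$c=\frac1{16L\sqrt k},\qquad t_a=\Big(\frac c{4L}\Big)^{a-1},\qquad x_a=\sum_{b\le a}t_be_{i_b}.$$

Let $Z_0=\varnothing$. Form $Z_a$ by adding to $Z_{a-1}$ the $r+1$ coordinates outside it on which $\Phi(x_a)$ is largest in absolute value. With a fixed rule for ties, $Z_a$ depends only on $i_1,\dots,i_a$. We claim that, with probability $1-o(1)$, all the added coordinates have absolute value at least $ct_a$.

Suppose that this fails and $S$ is good. Then $\Phi(x_a)$ is within $ct_a\sqrt k+o(1)\le t_a/(8L)$ of a vector supported on $Z_{a-1}$ and $r$ further words. The vectors of this form within distance $L\sqrt K+1$ of $\Phi(0)$ have a $t_a/(8L)$-net of size $O(m^r)$. This net depends only on $i_1,\dots,i_{a-1}$.

Some net point $v$ satisfies $\|\Psi(v)-x_a\|\le t_a/4+o(1)$, so $i_a$ is among the $K$ largest coordinates of $\Psi(v)$. Thus $i_a$ lies in a list of $O(m^r)$ atoms determined by the earlier ones. This has probability $O(m^r/M)=o(1)$, which proves the claim.

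Now $\|\Phi(x_K)-\Phi(x_a)\|\le2Lt_{a+1}=ct_a/2$. So with probability $1-o(1)$, the vector $\Phi(x_K)$ has $K(r+1)>k$ coordinates of absolute value at least $ct_K/2$. This is impossible for good $S$.

*Upper bound.* Divide the atoms into $B$ nearly equal groups. Give each group $r$ private alphabets of size $\lceil M^{1/r}\rceil$. Spell each atom with one word from each of its group's alphabets, using distinct spellings for distinct atoms. Set $u=\sum_iz_i\mathbf 1_{W(i)}$, which has at most $rK\le k$ active words.

On nonnegative vectors with at most one active atom per group, this map multiplies distances by a factor between $1$ and $\sqrt r$. Extend it and its inverse by Kirszbraun's theorem. The source lies outside this set with probability $O(K^2/B)$, and the errors there are bounded in terms of $K$ and $r$. A sufficiently large constant $B$ therefore makes the code $(L,\epsilon)$-stable. Its size is $Br\lceil M^{1/r}\rceil=O(M^{1/r})$. ∎
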